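# Synthetic Difference in Differences Outside the Convex Hull: Sharp Rates and Coordinated Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In a factor model, the bias of the Synthetic Difference in Differences (SDID) estimator is the inner product of two vectors: the imbalance left by the unit weights and the imbalance left by the time weights. We ask whether the weights can be chosen so that these vectors point in different directions, and how much this gains. We study exchangeable panels with $r\ge3$ bounded factors, comparable numbers $N$ and $T$ of units and periods, and no convex hull condition. The best worst-case rate for a synthetic control is $N^{-2/(r+3)}$. Up to a logarithmic factor, SDID with least squares weights attains $N^{-4/(r+7)}$. We construct coordinated nonnegative weights that attain $N^{-8/(r+15)}$ in the same sense, with a slightly larger exponent for even $r$. For the root mean squared error computed with the weights held fixed, both SDID rates are sharp: the first over all tunings of least squares, and the second over all separately chosen nonnegative weights, including oracle weights.

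## 1 Introduction

Synthetic Control (SC) estimators [Abadie and Gardeazabal, 2003, Abadie, Diamond, and Hainmueller, 2010] impute a missing control outcome by a convex combination of other units. The SDID estimator of Arkhangelsky, Athey, Hirshberg, Imbens, and Wager [2019, 2021], henceforth AAHIW, adds a second convex combination, over time periods. Guarantees for both methods are most informative when dispersed weights reproduce the treated unit or period almost exactly. This can fail even when the treated unit comes from the same population as the controls. If the factor loadings are distinct points on a sphere, no unit lies in the convex hull of the others.

In this paper we ask how accurate SDID can be made without such a condition. The answer depends on a possibility that has no counterpart for SC: two sets of weights can divide the factors between them.

Take an $N\times T$ panel in which only cell $(N,T)$ is treated. Control outcomes are $Y_{it}=L_{it}+\varepsilon_{it}$, where $L_{it}=u_i\cdot v_t$ and $u_i,v_t\in\mathbb R^r$. Let the subscript ":" range over control units or pre-treatment periods. Given probability vectors $\omega$ and $\lambda$, the SC and SDID estimates of $L_{NT}$ are

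$$\hat L^{\rm sc}=\omega^\top Y_{:T},\qquad \hat L^{\rm sdid}=\omega^\top Y_{:T}+Y_{N:}\lambda-\omega^\top Y_{::}\lambda, \tag{1.1}$$

and the treatment effect is estimated by $Y_{NT}-\hat L$. Define the imbalances

$$\Delta_u(\omega)=u_N-\sum_{i<N}\omega_iu_i,\qquad \Delta_v(\lambda)=v_T-\sum_{t<T}\lambda_tv_t.$$

Expanding (1.1) gives

$$\hat L^{\rm sdid}-L_{NT}=-\Delta_u(\omega)\cdot\Delta_v(\lambda)+\omega^\top\varepsilon_{:T}+\varepsilon_{N:}\lambda-\omega^\top\varepsilon_{::}\lambda. \tag{1.2}$$

The usual weights try to make each imbalance short. By (1.2), it would be enough to make the two orthogonal. The difficulty is that $\omega$ is chosen without the treated period and $\lambda$ without the treated unit, so neither choice can respond to the other's imbalance.

We show that they can still be coordinated through a shared random basis, and we determine the limit of such coordination. Table 1 summarizes the rates. For odd $r$, coordinated SDID has the rate of least squares SDID with $(r+1)/2$ factors.

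| Estimator | Exponent $\gamma$ | $r=3$ | $r=5$ | $r=9$ | $r=17$ |
|---|---|---|---|---|---|
| SC, best weights | $2/(r+3)$ | 1/3 | 1/4 | 1/6 | 1/10 |
| SDID, least squares weights | $4/(r+7)$ | 2/5 | 1/3 | 1/4 | 1/6 |
| SDID, best weights (odd $r$) | $8/(r+15)$ | 4/9 | 2/5 | 1/3 | 1/4 |

Table 1: Worst-case rates $N^{-\gamma}$. The SDID rows are exact for the criterion (2.2), and bound the realized error up to a factor $\sqrt{\log N}$.

The product form of the bias is well known. It underlies the double robustness results of AAHIW and appears explicitly in Dwivedi et al. [2022], Imbens and Viviano [2023], and Athey, Imbens, Qu, and Viviano [2025]. AAHIW [2021] also observe that it suffices for one set of weights to predict the error of the other. Their theorems take the performance of oracle weights as an input. Ferman [2021] likewise assumes that dispersed SC weights asymptotically recover the treated loadings. The closest explicit rate we know for an estimator of the form (1.1) is due to Dwivedi et al. [2022], whose nearest neighbor weights attain $N^{-2/(r+4)}$, up to logarithms, for factors uniform on a cube. Every rate in Table 1 is faster and holds for all bounded factor distributions of full rank. We are not aware of earlier matching lower bounds, or of weights designed to control the angle between the imbalances.

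Our results concern nonnegative weights, which make SDID a weighted average of two-by-two comparisons. Estimators that extrapolate from a fitted factor model converge at the rate $N^{-1/2}$ [Bai and Ng, 2021]. Table 1 therefore also measures the cost of nonnegativity.

The proofs rest on convex geometry. The exponent $2/(r-1)$ for a single imbalance comes from the polytope approximation argument of Dudley [1974]; see Dümbgen and Walther [1996] for random polytopes. Our main technical result is that one vector of weights can attain the corresponding exponent in every dimension at once, along a random increasing chain of subspaces.

## 2 Synthetic Panels Without Exact Balance

### 2.1 Least Squares Weighting

Let $\mathbb W(a)$ and $\mathbb L(a)$ be the sets of probability vectors on the $N-1$ controls and the $T-1$ pre-treatment periods with Euclidean norm at most $a$. We only consider radii for which these sets are nonempty. Weights in $\mathbb W(a)$ effectively average at least $a^{-2}$ controls, which is a fraction

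$$x=1/(Na^2)$$

of the sample. The least squares weights of AAHIW [2019, equation (4.5)] are

$$\hat\omega^{\rm ls}\in\arg\min_{\omega\in\mathbb W(a_\omega)}\|Y_{N:}-\omega^\top Y_{::}\|^2,\qquad \hat\lambda^{\rm ls}\in\arg\min_{\lambda\in\mathbb L(a_\lambda)}\|Y_{:T}-Y_{::}\lambda\|^2. \tag{2.1}$$

Here and below, ties are broken by minimum norm.

### 2.2 Accuracy with the Weights Held Fixed

AAHIW compute standard errors as though the weights were fixed. The root mean squared error of (1.2), computed in the same way, is

$$\mathcal R(\omega,\lambda)=\Big\{\big(\Delta_u(\omega)\cdot\Delta_v(\lambda)\big)^2+\sigma^2\big(\|\omega\|^2+\|\lambda\|^2+\|\omega\|^2\|\lambda\|^2\big)\Big\}^{1/2}, \tag{2.2}$$

where $\sigma^2$ is the noise variance. Our upper bounds for SDID cover both $\mathcal R$ and the realized error. Our lower bounds for SDID are stated for $\mathcal R$, and Section 4 explains when they extend to the realized error.

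## 3 Coordination as a Bias Reduction Method

### 3.1 Dividing the Factors Between Units and Periods

Suppose the weights must average a fraction $x$ of the sample. If they have to balance only $m\ge2$ coordinates of the loadings, the imbalance can be brought down to order $x^{2/(m-1)}$. A single coordinate can usually be balanced exactly. Least squares balances all $r$ coordinates on both sides, so the bias is of order $x^{2/(r-1)}$ for SC and $x^{4/(r-1)}$ for SDID.

Now order the coordinates. Ask the unit weights to balance coordinate $m$ to within $x^{2/(m-1)}$, and ask the time weights to do the same in reverse order. Coordinate $m$ then contributes $x^{2/(m-1)+2/(r-m)}$ to the bias. The middle coordinate contributes the most, with exponent

$$\beta_\star(r)=\frac{2}{\lfloor (r-1)/2\rfloor}+\frac{2}{\lceil (r-1)/2\rceil}\ \ge\ \frac{8}{r-1}.$$

Equating $x^{\beta_\star}$ with the noise level $a$ gives $a=N^{-\gamma_\star}$, where

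$$\gamma_\star(r)=\frac{\beta_\star(r)}{2\beta_\star(r)+1}=\begin{cases}8/(r+15),& r\text{ odd},\\ 8(r-1)/(r^2+14r-16),& r\text{ even}.\end{cases} \tag{3.1}$$

This calculation presumes that a single $\omega$ can meet all $r$ tolerances together. Lemma 5 shows that it can when the coordinates are drawn at random.

### 3.2 Coordinated Weights

Let $\hat U\hat S\hat V^\top$ be the rank $r$ truncated singular value decomposition of $Y_{::}$. Estimate the loadings and factors by

$$\hat u_i=T^{-1/2}\hat V^\top Y_{i:}^\top\quad(i\le N),\qquad \hat v_t=T^{1/2}\hat S^{-1}\hat U^\top Y_{:t}\quad(t\le T),$$

and let $\hat\Delta_u,\hat\Delta_v$ be the corresponding imbalances. Set

$$\ell=\sqrt{\log N/N},\qquad h_1=\ell,\qquad h_m=\max\{\ell,\,x^{2/(m-1)}\}\quad(m\ge2).$$

Draw a uniformly random orthonormal basis $e_1,\dots,e_r$, independently of the panel. The coordinated weights are

$$\hat\omega^{\rm co}\in\arg\min_{\omega\in\mathbb W(a)}\sum_{m=1}^r\frac{(e_m\cdot\hat\Delta_u(\omega))^2}{h_m^2},\qquad \hat\lambda^{\rm co}\in\arg\min_{\lambda\in\mathbb L(a)}\sum_{m=1}^r\frac{(e_m\cdot\hat\Delta_v(\lambda))^2}{h_{r+1-m}^2}. \tag{3.2}$$

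Each is a convex SC problem with $r$ predictors. The two problems rank the importance of the predictors in opposite orders.

## 4 Formal Results

We use a bounded version of the exchangeable design in the simulations of AAHIW [2019, Section 6.2].

**Assumption 1.** *The rank $r\ge3$ is fixed, and $N,T\to\infty$ with $N/T$ bounded away from zero and infinity. The $u_i$ are i.i.d. from $P$ and the $v_t$ are i.i.d. from $Q$, where $P$ and $Q$ are fixed distributions on the unit ball of $\mathbb R^r$ with nonsingular second moment matrices. The $\varepsilon_{it}$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The three collections are independent.*

Let $\mathcal F$ be generated by $(u_i)_{i<N}$, $(v_t)_{t<T}$, $\varepsilon_{::}$, and any auxiliary randomization that is independent of the panel.

**Assumption 2.** *The weights are probability vectors, and they are chosen separately: $\hat\omega$ is a function of $(\mathcal F,u_N,\varepsilon_{N:})$, and $\hat\lambda$ is a function of $(\mathcal F,v_T,\varepsilon_{:T})$.*

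This is the counterpart, for random factors, of Assumption 3 in AAHIW [2019]. It covers (2.1), (3.2), kernel weights, nearest neighbor weights, and their oracle versions.

**Lemma 1.** *Under Assumptions 1 and 2, if $\|\hat\omega\|,\|\hat\lambda\|\le a$ for a deterministic sequence $a$, then*

$$\hat L^{\rm sdid}-L_{NT}=-\Delta_u(\hat\omega)\cdot\Delta_v(\hat\lambda)+O_P\big(a\sqrt{\log N}\big).$$

A lower bound of order $N^{-\gamma}$ on $\mathcal R$ extends to the realized error in two cases. The first, by Lemma 1, is when the radii are $o(N^{-\gamma}/\sqrt{\log N})$. The second is when the weights do not use the noise in the cells they average, as with oracle or split-sample weights. The error is then conditionally normal with second moment $\mathcal R^2$. Outside these cases we do not rule out cancellation between the terms of (1.2).

### 4.1 The Best Rate for a Synthetic Control

**Theorem 2.** *Suppose Assumption 1 holds, and let $\gamma=2/(r+3)$.*

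*(a) The unit weights in (3.2) with $a=N^{-\gamma}$ give $\hat L^{\rm sc}-L_{NT}=O_P(N^{-\gamma})$.*

*(b) If $P$ and $Q$ are uniform on the unit sphere, there is $c>0$ such that all unit weights satisfying Assumption 2 have*

$$\liminf\ \Pr\big(|\hat L^{\rm sc}-L_{NT}|\ge cN^{-\gamma}\big)\ge c.$$

### 4.2 Sharp Rates Part I: SDID with Least Squares Weights

**Theorem 3.** *Suppose Assumption 1 holds, let $\gamma=4/(r+7)$, and use the weights (2.1).*

*(a) If $a_\omega=a_\lambda=N^{-\gamma}$, then $\mathcal R=O_P(N^{-\gamma})$ and $\hat L^{\rm sdid}-L_{NT}=O_P(N^{-\gamma}\sqrt{\log N})$.*

*(b) If $P$ and $Q$ are uniform on the unit sphere, there is $c>0$ such that $\liminf\Pr(\mathcal R\ge cN^{-\gamma})\ge c$ for all deterministic sequences $a_\omega,a_\lambda$.*

Theorems 2(b) and 3(a) compare realized errors. Together they show that, on the sphere, the original SDID estimator converges polynomially faster than every synthetic control.

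Part (a) does not follow from Theorem 3 of AAHIW [2019]. Their bound contains terms of order $a_\lambda\sqrt N\|\Delta_u\|$ and $a_\omega\sqrt N\|\Delta_v\|$, evaluated at oracle weights. On the sphere with $r\ge5$, Lemma 11 shows that the product of these terms stays bounded away from zero for all radii below $1/\log N$.

### 4.3 Sharp Rates Part II: SDID with General Weights

**Theorem 4.** *Suppose Assumption 1 holds, and use the weights (3.2) with $a=N^{-\gamma_\star(r)}$. Then*

$$\mathcal R=O_P\big(N^{-\gamma_\star(r)}\big),\qquad \hat L^{\rm sdid}-L_{NT}=O_P\big(N^{-\gamma_\star(r)}\sqrt{\log N}\big).$$

The main step is the following lemma. The matrix $A$ allows for the fact that loadings are estimated only up to a linear transformation.

**Lemma 5.** *Let $u_1,\dots,u_N$ be exchangeable points in the unit ball of $\mathbb R^r$, and let $a\le1$ satisfy $x\to0$. Let $A$ be a random matrix with $\|A\|+\|A^{-1}\|=O_P(1)$. Let $e_1,\dots,e_r$ be a uniformly random orthonormal basis, independent of $(A,u_1,\dots,u_N)$. Then*

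$$\min_{\omega\in\mathbb W(a)}\ \max_{1\le m\le r}\ \frac{|e_m\cdot A\Delta_u(\omega)|}{h_m}=O_P(1).$$

*If the sequence is only stationary, the same holds with $h_{m+2}$ in place of $h_m$.*

No other way of coordinating the weights improves on this rate for $\mathcal R$.

**Theorem 6.** *For every $r\ge3$ there are distributions $P,Q$ satisfying Assumption 1, and a constant $c>0$, such that all weights satisfying Assumption 2 have*

$$\liminf\ \Pr\big(\mathcal R(\hat\omega,\hat\lambda)\ge cN^{-\gamma_\star(r)}\big)\ge c.$$

The distributions do not depend on $N$, and the weights may use knowledge of them. Each is a finite mixture of small spheres. The spheres are placed so that every projection onto about $r/2$ dimensions leaves a fixed share of the mass on a curved part of the boundary of the convex hull. Each imbalance must then spread over more than half of the dimensions, so the two cannot avoid each other.

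### 4.4 Selection and Serially Dependent Factors

The upper bounds allow selection on unobservables. If $(u_N,v_T)$ is drawn, independently of everything else, from a law with density at most $K$ relative to $P\otimes Q$, then the probability of any event grows by at most the factor $K$. All the $O_P$ statements are therefore unchanged.

Independence over time can be dropped at the cost of one or two dimensions, with no mixing condition.

**Theorem 7.** *Modify Assumption 1 so that $(v_t)$ is any stationary ergodic sequence with marginal distribution $Q$. Then $\mathcal R=O_P(N^{-\gamma})$ and $\hat L^{\rm sdid}-L_{NT}=O_P(N^{-\gamma}\sqrt{\log N})$ in each of the following cases, with all radii equal to $N^{-\gamma}$:*

*(a) the weights are (2.1), and $\gamma=4/(r+8)$;*

*(b) the weights are (3.2) with $h_{r+3-m}$ in place of $h_{r+1-m}$, and $\gamma=\gamma_\star(r+2)$.*

Both exponents exceed the SC exponent $2/(r+3)$. We do not claim that they are sharp.

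## 5 Conclusion

Without a convex hull condition, nonnegative weights face a curse of dimensionality in the number of factors. When the weights average a fraction $x$ of the sample, the worst-case bias is of order $x^{2/(r-1)}$ for SC. Least squares time weights square this quantity. Coordination essentially squares it again, and no separately chosen weights go further.

The results are asymptotic. They assume a known, fixed number of strong factors and a single treated cell, and we have not studied finite-sample performance.

## 6 Appendix

**Notation.** Norms are Euclidean for vectors and operator norms for matrices, and $\Pi_E$ is the orthogonal projection onto $E$. Positive constants $c,C$ do not depend on $N$ or on the weights, and may change between occurrences. "With high probability" means with probability tending to one.

Write $Y_{::}=UV^\top+\varepsilon_{::}$, where $U$ and $V$ have rows $u_i^\top$ and $v_t^\top$. By the law of large numbers, with high probability all singular values of $U$ and $V$ lie in $[c\sqrt N,C\sqrt N]$. We use the standard Gaussian bounds $\|\varepsilon\|=O_P(\sqrt N)$ and, with high probability,

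$$\max_{i\le N}\|\varepsilon_{i:}V\|+\max_{i<N}|\varepsilon_{i:}\varepsilon_{N:}^\top|\le C\sqrt{N\log N}, \tag{6.1}$$

together with their analogues for columns.

### 6.1 Proof of Lemma 1

By Assumption 2, $\hat\omega$ is independent of $\varepsilon_{:T}$ and $\hat\lambda$ is independent of $\varepsilon_{N:}$. The two linear noise terms in (1.2) are therefore $O_P(a)$.

For the last term we follow AAHIW [2019] in using Chevet's inequality [Vershynin, 2018, Theorem 8.7.1]. For bounded sets $\mathcal X,\mathcal Y$ it states that

$$\mathrm E\sup_{w\in\mathcal X,\,y\in\mathcal Y}w^\top\varepsilon_{::}y\le C\sigma\{\operatorname{rad}(\mathcal X)\,\mathrm w(\mathcal Y)+\mathrm w(\mathcal X)\operatorname{rad}(\mathcal Y)\},$$

where $\operatorname{rad}$ is the largest norm in a set and $\mathrm w$ is its Gaussian width. Take $\mathcal X=\mathbb W(a)\cup-\mathbb W(a)$ and $\mathcal Y=\mathbb L(a)$. Both have radius at most $a$. Both lie in an $\ell_1$ unit ball, so their widths are $O(\sqrt{\log N})$. □

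### 6.2 Proof of Lemma 5

We first bound the imbalance in a single subspace, using the net of Dudley [1974].

**Lemma 8.** *Let $z_1,\dots,z_n$ be exchangeable points in the unit ball of $\mathbb R^m$, and let $(n-1)^{-1/2}\le a\le1$. Let $Z$ be the set of averages $\sum_{i<n}w_iz_i$ over probability vectors with $\|w\|\le a$. For $0<h\le1$,*

$$\Pr\big(\operatorname{dist}(z_n,Z)>h\big)\le\frac{C_m}{na^2}\,h^{-(m-1)/2}.$$

*If the sequence is only stationary, the bound holds with $h^{-(m+1)/2}$.*

*Proof.* Let $k=\lceil a^{-2}\rceil$, so that $Z$ contains the mean of any $k$ of $z_1,\dots,z_{n-1}$. Fix a $(\sqrt h/2)$-net of the sphere of radius 2, with at most $C_mh^{-(m-1)/2}$ points.

Suppose $\operatorname{dist}(z_n,Z)>h$. Since $Z$ is compact and convex, some unit vector $\theta$ has $\theta\cdot(z_n-z)>h$ for all $z\in Z$. The ray $z_n+s\theta$ meets the sphere at some $s\ge1$. Let $y$ be a net point within $\sqrt h/2$ of the meeting point, and put $p=\theta\cdot(y-z_n)\ge1/2$. Then

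$$\|y-z_n\|\le\sqrt{p^2+h/4}\le p+h/4,\qquad \|y-z\|\ge\theta\cdot(y-z)>p+h\quad(z\in Z).$$

Write $X_i=\|y-z_i\|\in[1,3]$. It follows that

$$\#\{i<n:X_i\le X_n+h/2\}<k, \tag{6.2}$$

since otherwise the mean of $k$ such points would be an element of $Z$ within $p+3h/4$ of $y$. It remains to bound the probability of (6.2) for a fixed $y$ and sum over the net.

At most $k$ indices $j$ have fewer than $k$ other values below or equal to $X_j$. Under exchangeability, (6.2) thus has probability at most $k/n$.

Under stationarity, partition $[1,3]$ into at most $5/h$ intervals of length at most $h/2$. Let $p_j$ be the probability that fewer than $k$ of $X_1,\dots,X_{j-1}$ lie in the same interval as $X_j$. Stationarity makes $p_j$ nonincreasing. Each interval accounts for at most $k$ such indices $j$, so $\sum_{j\le n}p_j\le5k/h$. Hence (6.2) has probability at most $p_n\le5k/(nh)$. □

Next, a random subspace that misses a convex cone rarely misses it narrowly. Sharper versions are known for the Grassmann condition number [Amelunxen and Bürgisser, 2015]; we give a short proof of what we need.

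**Lemma 9.** *For each $\alpha>0$ there is $\eta=\eta(\alpha,r)\in(0,1)$ such that, for every open convex cone $\Gamma\subset\mathbb R^r\setminus\{0\}$ and a uniformly random subspace $E$ of any given dimension $m\ge1$,*

$$\Pr\big(E\cap\Gamma=\emptyset\ \text{ and }\ \operatorname{dist}(\theta,E)\le\eta\|\theta\|\text{ for some }\theta\in\Gamma\big)\le\alpha.$$

*Proof.* The case $m=r$ is trivial. Otherwise write $E=\ker G$, where $G$ is an $(r-m)\times r$ standard Gaussian matrix with columns $g_j$. Choose $M$ with $\Pr(\|G\|>M)\le\alpha/2$, and put $b=M\eta\sqrt r$.

Suppose the event occurs and $\|G\|\le M$. Rescale $\theta$ so that it lies in one of the $2r$ faces $F=\{\theta:\theta_j=s,\ \|\theta\|_\infty=1\}$ of the cube, where $s=\pm1$. Then $\|G\theta\|\le b$, while $0\notin G(\Gamma\cap F)$. Now $G(\Gamma\cap F)=sg_j+K$, where $K$ is a convex set determined by the other columns. Therefore

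$$-sg_j\in\big(K+[-b,b]^{r-m}\big)\setminus K.$$

Adding a coordinate segment of length $2b$ to a convex set lengthens each nonempty parallel section by $2b$. This raises its Gaussian measure by at most $2b/\sqrt{2\pi}\le b$. Adding the $r-m$ segments in turn, the displayed event has probability at most $rb$. Sum over the faces and choose $\eta$ so that $2r^2b\le\alpha/2$. □

*Proof of Lemma 5.* Define

$$\phi(\theta)=\min_{\omega\in\mathbb W(a)}\theta\cdot A\Delta_u(\omega),\qquad \Gamma_m=\{\theta:\phi(\theta)>Mh_m\|\theta\|\},\qquad E_m=\operatorname{span}(e_1,\dots,e_m).$$

The function $\phi$ is concave and positively homogeneous, so $\Gamma_m$ is an open convex cone that excludes the origin. Fix $\alpha>0$. Choose $D$ so that the event $\mathcal D=\{\|A\|,\|A^{-1}\|\le D\}$ eventually has probability at least $1-\alpha$.

*Step 1: $E_m$ usually misses $\Gamma_m$.* On $\mathcal D$, if $E_m$ meets $\Gamma_m$, then the subspace $F=A^\top E_m$ satisfies

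$$\min_{\omega\in\mathbb W(a)}\|\Pi_F\Delta_u(\omega)\|>Mh_m/D.$$

The map $E\mapsto A^\top E$ is a diffeomorphism of the compact Grassmannian and depends smoothly on $A$. So, conditionally on $(A,u_1,\dots,u_N)$ and on $\mathcal D$, the law of $F$ has density at most $C_D$ relative to the uniform law. Apply Lemma 8 to the points $\Pi_Fu_i$ for each fixed $F$, and integrate over $F$. For large $N$ this gives

$$\Pr(\mathcal D,\ E_m\cap\Gamma_m\ne\emptyset)\le C\,C_D\,x\,(Mh_m/D)^{-(m-1)/2}.$$

For $m=1$ the bound tends to zero. For $m\ge2$ we have $xh_m^{-(m-1)/2}\le1$, so a large constant $M$ makes it at most $\alpha$.

*Step 2: it misses by a margin.* Apply Lemma 9 conditionally on $(A,u_1,\dots,u_N)$. For large $N$, with probability at least $1-(2r+1)\alpha$, the following holds for every $m$:

$$\phi(\theta)\le Mh_m\quad\text{for all unit }\theta\text{ with }\operatorname{dist}(\theta,E_m)\le\eta. \tag{6.3}$$

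*Step 3: one $\omega$ meets all tolerances.* Suppose (6.3) holds, and let $\theta$ be any unit vector. Let $m$ be the largest index with $|e_m\cdot\theta|\ge\eta/\sqrt r$, which exists because $\eta<1$. Then $\operatorname{dist}(\theta,E_m)\le\eta$. With $M'=M\sqrt r/\eta$, we get

$$\phi(\theta)\le Mh_m\le M'\sum_{j=1}^rh_j|e_j\cdot\theta|.$$

The right side is the support function of the box $\{z:|e_j\cdot z|\le M'h_j\text{ for all }j\}$. So no hyperplane strictly separates this box from the compact convex set $\{A\Delta_u(\omega):\omega\in\mathbb W(a)\}$, and the two sets intersect. This proves the first claim.

In the stationary case, replace $h_m$ by $h_{m+2}$ throughout. Step 1 then uses the second part of Lemma 8 and the inequality $xh_{m+2}^{-(m+1)/2}\le1$. □

### 6.3 Proofs of Theorems 4 and 2(a)

The following is a standard bound for principal components.

**Lemma 10.** *Let $A=T^{-1/2}\hat V^\top V$ and $B=T^{1/2}\hat S^{-1}\hat U^\top U$. These matrices and their inverses are $O_P(1)$, and*

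$$A^\top B=I+O_P(N^{-1/2}),\qquad \max_{i\le N}\|\hat u_i-Au_i\|+\max_{t\le T}\|\hat v_t-Bv_t\|=O_P(\ell).$$

*Proof.* The $r$-th singular value of $UV^\top$ is at least $cN$ with high probability, so Weyl's inequality gives $\|\hat S^{-1}\|=O_P(1/N)$. Hence $A,B=O_P(1)$. Also

$$BA^\top=\hat S^{-1}\hat U^\top(Y_{::}-\varepsilon_{::})\hat V=I+O_P(N^{-1/2}).$$

The inverses are therefore $O_P(1)$, and $A^\top B=B^{-1}(BA^\top)B=I+O_P(N^{-1/2})$.

Since $\hat V=(VU^\top+\varepsilon_{::}^\top)\hat U\hat S^{-1}$, the bound (6.1) gives

$$\max_{i\le N}\|\varepsilon_{i:}\hat V\|\le\Big(\max_{i\le N}\|\varepsilon_{i:}V\|\,\|U\|+\|\varepsilon\|^2\Big)\|\hat S^{-1}\|=O_P\big(\sqrt{\log N}\big).$$

The same bound holds for $\max_{t\le T}\|\hat U^\top\varepsilon_{:t}\|$. The last claim follows because $\hat u_i-Au_i=T^{-1/2}\hat V^\top\varepsilon_{i:}^\top$ and $\hat v_t-Bv_t=T^{1/2}\hat S^{-1}\hat U^\top\varepsilon_{:t}$. □

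By Lemma 10, $\hat\Delta_u(\omega)-A\Delta_u(\omega)=O_P(\ell)$ uniformly over probability vectors $\omega$. Since $h_m\ge\ell$, Lemma 5 shows that the minimum of the first objective in (3.2) is $O_P(1)$. The same argument applies to the factors, with the matrix $B$ and the reversed basis. Thus, for each $m$,

$$e_m\cdot A\Delta_u(\hat\omega^{\rm co})=O_P(h_m),\qquad e_m\cdot B\Delta_v(\hat\lambda^{\rm co})=O_P(h_{r+1-m}). \tag{6.4}$$

*Proof of Theorem 4.* Both imbalances have norm at most 2, so

$$\Delta_u\cdot\Delta_v=A\Delta_u\cdot B\Delta_v+O_P(N^{-1/2})=O_P\Big(\sum_{m=1}^rh_mh_{r+1-m}+N^{-1/2}\Big).$$

If either factor of $h_mh_{r+1-m}$ equals $\ell$, the product is at most $\ell$. Otherwise $2\le m\le r-1$, and the product is $x^{2/(m-1)+2/(r-m)}\le x^{\beta_\star}$. For $a=N^{-\gamma_\star}$ we have $x^{\beta_\star}=a$ and $\ell=o(a)$. The bias is therefore $O_P(a)$, and so is $\mathcal R$. Lemma 1 bounds the realized error. □

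*Proof of Theorem 2(a).* The SC error is

$$\hat L^{\rm sc}-L_{NT}=-\Delta_u(\hat\omega)\cdot v_T+\hat\omega^\top\varepsilon_{:T}. \tag{6.5}$$

For $a=N^{-2/(r+3)}$ and large $N$ we have $\max_{m\le r}h_m=x^{2/(r-1)}=a$. The first term is $O_P(a)$ by (6.4), and the second is $O_P(a)$ by independence. □

### 6.4 Exposed Points and Proof of Theorem 2(b)

Fix $m\ge2$ and a constant $C_0$. Say that a unit vector $\theta$ *exposes* a point $u$, with order $m$, if

$$P\{z:\theta\cdot(u-z)\le h\}\le C_0h^{(m-1)/2}\quad\text{for all }h\ge0. \tag{6.6}$$

Taking $h=0$ shows that $\theta\cdot(u-z)\ge0$ on the support of $P$. If $P$ is uniform on the unit sphere, every point $u$ of the sphere is exposed by $\theta=u$ with order $r$.

**Lemma 11.** *There are $c>0$ and an event in $\mathcal F$ of high probability on which the following holds. For all pairs $(u,\theta)$ satisfying (6.6), all $a\le1/\log N$, and all $\omega\in\mathbb W(a)$,*

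$$\theta\cdot\Big(u-\sum_{i<N}\omega_iu_i\Big)\ge c\,(Na^2)^{-2/(m-1)}.$$

*Proof.* Halfspaces have VC dimension $r+1$. By the Vapnik–Chervonenkis relative deviation inequality [Boucheron, Bousquet, and Lugosi, 2005, Theorem 5.1], with high probability every closed halfspace $H$ contains at most $2NP(H)+C\log N$ control loadings.

Choose $h$ so that $2NC_0h^{(m-1)/2}=a^{-2}/8$. For large $N$, at most $a^{-2}/4$ controls then satisfy $\theta\cdot(u-u_i)\le h$. By Cauchy–Schwarz their total weight is at most $1/2$. Every control has $\theta\cdot(u-u_i)\ge0$, so the weighted average is at least $h/2$. □

*Proof of Theorem 2(b).* Let $a=N^{-2/(r+3)}$, so that $(Na^2)^{-2/(r-1)}=a$. On the event of Lemma 11, either $\|\hat\omega\|>a$ or $\|\Delta_u(\hat\omega)\|\ge ca$.

Condition on $(\mathcal F,u_N,\varepsilon_{N:})$. Then $v_T$ is uniform on the sphere and $\varepsilon_{:T}$ is Gaussian, so the two terms of (6.5) are independent and symmetric. One of them exceeds $c'a$ with probability at least $c'$. The other is nonnegative with probability at least $1/2$. □

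### 6.5 Proofs of Theorems 3 and 7

**Lemma 12.** *Let $\tilde\omega\in\mathbb W(a_\omega)$ be a function of the loadings. With high probability,*

$$\|\Delta_u(\hat\omega^{\rm ls})\|^2\le C\big(\|\Delta_u(\tilde\omega)\|^2+\|\tilde\omega\|^2+\ell\big).$$

*The analogous bound holds for the time weights.*

*Proof.* The residual vector in (2.1) is $V\Delta_u(\omega)+\varepsilon_{N:}^\top-\varepsilon_{::}^\top\omega$. Its squared norm equals

$$\|\varepsilon_{N:}\|^2+\|V\Delta_u(\omega)\|^2+\|\varepsilon_{::}^\top\omega\|^2+2(\varepsilon_{N:}-\omega^\top\varepsilon_{::})V\Delta_u(\omega)-2\varepsilon_{N:}\varepsilon_{::}^\top\omega.$$

By (6.1), the last two terms are at most $CN\ell$ in absolute value, uniformly over probability vectors. Comparing $\hat\omega^{\rm ls}$ with $\tilde\omega$ gives

$$\|V\Delta_u(\hat\omega^{\rm ls})\|^2\le\|V\Delta_u(\tilde\omega)\|^2+\|\varepsilon_{::}^\top\tilde\omega\|^2+CN\ell.$$

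The middle term on the right is $\sigma^2\|\tilde\omega\|^2$ times a $\chi^2_{T-1}$ variable. The bounds on the singular values of $V$ complete the proof. □

*Proof of Theorem 3(a).* Let $a=N^{-4/(r+7)}$, so that $x^{4/(r-1)}=a$ and $\ell=o(a)$. Take $\tilde\omega$ to minimize $\|\Delta_u\|$ over $\mathbb W(a)$. Lemma 8 with $m=r$ gives $\|\Delta_u(\tilde\omega)\|^2=O_P(a)$. Lemma 12 then gives $\|\Delta_u(\hat\omega^{\rm ls})\|^2=O_P(a)$, and likewise $\|\Delta_v(\hat\lambda^{\rm ls})\|^2=O_P(a)$. Apply Cauchy–Schwarz and Lemma 1. □

*Proof of Theorem 3(b).* Keep $a=N^{-4/(r+7)}$ and write $H(b)=(Nb^2)^{-2/(r-1)}$, so that $H(a)^2=a$. We first show that, with $b=\min(a_\omega,a)$ and with high probability,

$$\|\Delta_u(\hat\omega^{\rm ls})\|\le C_1H(b). \tag{6.7}$$

Let $\tilde\omega$ be uniform on the $k=\lceil b^{-2}\rceil$ controls nearest to $u_N$. A spherical cap of height $h\le2$ has mass at least $ch^{(r-1)/2}$, and $k\to\infty$. So with high probability all $k$ neighbors satisfy $1-u_N\cdot u_i\le CH(b)$.

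Given $u_N$ and all the inner products $u_N\cdot u_i$, the components of the $u_i$ orthogonal to $u_N$ are independent, bounded, and centered. Their average over the neighbors is thus $O_P(b)$. Since $H(b)\ge\sqrt a$, we have $b=o(H(b))$ and $\ell=o(H(b)^2)$. Lemma 12 now gives (6.7). The same argument applies to the time weights.

Passing to subsequences, there are two cases.

*Case 1: one radius, say $a_\omega$, is at least $a$.* Then (6.7) holds with $b=a$. If $\|\hat\omega^{\rm ls}\|\le\kappa a$, Lemma 11 gives $\|\Delta_u\|\ge c\kappa^{-4/(r-1)}H(a)$. For a small constant $\kappa$ this contradicts (6.7). So $\mathcal R\ge\sigma\kappa a$ with high probability.

*Case 2: both radii are below $a$.* By Lemma 11 and (6.7), with high probability

$$u_N\cdot\Delta_u\ge c_1H(a_\omega),\qquad\|\Delta_u\|\le C_1H(a_\omega),\qquad\|\Delta_v\|\ge c_1H(a_\lambda).$$

The direction $\theta=\Delta_v/\|\Delta_v\|$ is independent of $u_N$. With a fixed positive probability, therefore, $\|\theta-u_N\|\le c_1/(2C_1)$. On these events $\theta\cdot\Delta_u\ge c_1H(a_\omega)/2$, and so

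$$\mathcal R\ge\Delta_u\cdot\Delta_v\ge\tfrac12c_1^2H(a_\omega)H(a_\lambda)\ge\tfrac12c_1^2a.\qquad□$$

*Proof of Theorem 7.* The ergodic theorem supplies the bounds on the singular values of $V$, so the proofs of Lemmas 1, 10, and 12 are unchanged. It suffices to show that the bias is $O_P(a)$, where $a=N^{-\gamma}$.

(a) Here $x=N^{-r/(r+8)}$. Lemma 12 and the two parts of Lemma 8 give

$$\|\Delta_u\|=O_P\big(x^{2/(r-1)}+a+\ell^{1/2}\big),\qquad\|\Delta_v\|=O_P\big(x^{2/(r+1)}+a+\ell^{1/2}\big).$$

In the product, $x^{4r/(r^2-1)}\le x^{4/r}=a$ and $\ell=o(a)$. The largest remaining term without a factor $a$ is $\ell^{1/2}x^{2/(r+1)}$. It is $o(a)$ because, for $r\ge3$,

$$\frac14+\frac{2r}{(r+1)(r+8)}\ge\frac{11/4+3/2}{r+8}>\frac4{r+8}.$$

(b) By the stationary part of Lemma 5, (6.4) holds with $h_{r+3-m}$ in the second bound. As in the proof of Theorem 4, $h_mh_{r+3-m}\le\ell+x^{\beta_\star(r+2)}=O(a)$. □

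### 6.6 Proof of Theorem 6

We first construct a distribution that is hard to balance in every $m$-dimensional subspace.

**Lemma 13.** *Let $2\le m<r$. There are a distribution $P$ on the unit ball of $\mathbb R^r$ with nonsingular second moment, and constants $p,C_0>0$, with the following property. For every $m$-dimensional subspace $E$, there is a set of $P$-measure at least $p$ in which each point is exposed, with order $m$, by some unit vector in $E$.*

*Proof.* Let $\pi_1,\dots,\pi_J$ be the projections onto the $J=\binom rm$ coordinate subspaces of dimension $m$. For an orthonormal basis matrix of $E$, the squared $m\times m$ minors sum to one by the Cauchy–Binet formula. The singular values of each such submatrix are at most one. So for every $E$ some $j$ satisfies

$$\|\pi_j\theta\|\ge c_1\|\theta\|\quad(\theta\in E),\qquad c_1=J^{-1/2}. \tag{6.8}$$

*Construction.* The function $\|\theta\|_\infty$ is not constant on any great circle of the unit sphere, because a planar section of a cube is a polygon. By compactness, its range on every great circle is an interval of length at least some $c_2>0$. Hence the sets

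$$\mathcal A_j=\{\theta:\|\theta\|=1,\ \|\theta\|_\infty\in c_2(\mathbb Z+j/J)\},\qquad j=1,\dots,J,$$

are compact and disjoint, and each meets every great circle. Let $d\in(0,1]$ be a lower bound on their pairwise distances. Let $\mathcal C_j\subset\mathcal A_j$ be a finite $(d/4)$-net of $\mathcal A_j$, let $\mathcal C=\bigcup_j\mathcal C_j$, and put $\rho=d^2/20$.

Draw $q$ uniformly from $\mathcal C$. If $q\in\mathcal C_j$, draw $s$ uniformly from the unit sphere $S_j$ in the range of $\pi_j$. Let $P$ be the law of $q+\rho s$. Its support spans $\mathbb R^r$. Halving all points puts the support in the unit ball and only changes $C_0$, so we ignore this rescaling.

*Exposure.* Given $E$, choose $j$ as in (6.8). Since $m\ge2$, there is $\theta_0\in E\cap\mathcal A_j$. For a unit vector $\theta\in E$ with $\|\theta-\theta_0\|\le d/4$, let $q(\theta)$ maximize $\theta\cdot q$ over $\mathcal C_j$, and put

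$$s(\theta)=\pi_j\theta/\|\pi_j\theta\|,\qquad u(\theta)=q(\theta)+\rho s(\theta).$$

We claim that $\theta$ exposes $u(\theta)$. The center $q(\theta)$ is within $d/2$ of $\theta$, while every $q\in\mathcal C\setminus\mathcal C_j$ is at distance at least $3d/4$. Since $\theta\cdot q=1-\|\theta-q\|^2/2$, a support point $z=q+\rho s$ with $q\notin\mathcal C_j$ satisfies

$$\theta\cdot(u(\theta)-z)\ge 5d^2/32-\rho\ge\rho.$$

If instead $q\in\mathcal C_j$, then

$$\theta\cdot(u(\theta)-z)\ge\rho c_1\{1-s(\theta)\cdot s\}.$$

A cap of height $h$ in $S_j$ has mass at most $Ch^{(m-1)/2}$. This proves (6.6) for $h<\rho$, and enlarging $C_0$ covers $h\ge\rho$. The constant does not depend on $E$ or $\theta$.

*Mass.* Let $\psi$ be the inverse of $\pi_j$ restricted to $E$. Then $\|\psi\|\le1/c_1$ and $\|\psi s\|\ge1$ on $S_j$. The map $s\mapsto\psi s/\|\psi s\|$ inverts $\theta\mapsto s(\theta)$ and is therefore $(1/c_1)$-Lipschitz. Thus each $s\in S_j$ within $c_1d/4$ of $s(\theta_0)$ equals $s(\theta)$ for some $\theta$ as above.

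These $s$ have uniform measure at least some $c_3>0$. For each of them, the center $q(\theta)$ is drawn with probability $1/|\mathcal C|$. So we may take $p=c_3/|\mathcal C|$. □

The last lemma turns a dimension count into a lower bound on an inner product.

**Lemma 14.** *Let $m+m'=r+1$ and $q>0$. Let $X,X'$ be independent random vectors in $\mathbb R^r$. Suppose $\Pr(\|\Pi_EX\|\ge1)\ge q$ for every subspace $E$ of dimension $m$, and $\Pr(\|\Pi_EX'\|\ge1)\ge q$ for every subspace $E$ of dimension $m'$. Then, with $n=\lceil4r/q\rceil$,*

$$\Pr\big(|X\cdot X'|\ge1/n\big)\ge1/(4n^2).$$

*Proof.* Let $X_0,\dots,X_n$ be independent copies of $X$. Put $S=\sum_{j=1}^nX_jX_j^\top$ and $\bar S=S+X_0X_0^\top$. The leverages $X_j^\top\bar S^{+}X_j$, where $\bar S^+$ is the pseudoinverse, are exchangeable and sum to at most $r$. By Markov's inequality, the leverage of $X_0$ exceeds $1/2$ with probability at most $2r/(n+1)\le q/2$. When it does not, $X_0X_0^\top\preceq\bar S/2$, which is equivalent to $X_0X_0^\top\preceq S$.

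Let $\mu$ be the $m$-th smallest eigenvalue of $S$, and let $E$ be the span of the $m$ lowest eigenvectors. If $\mu<1$ and $\|\Pi_EX_0\|\ge1$, then $X_0X_0^\top\not\preceq S$. Since $X_0$ is independent of $S$, it follows that $q\Pr(\mu<1)\le q/2$.

Thus, with probability at least $1/2$, $S$ dominates an orthogonal projection $\Pi$ of rank $r-m+1=m'$. Form $S'$ in the same way from independent copies of $X'$. With probability at least $1/2$ it dominates a projection $\Pi'$ of rank $m$.

Both events hold with probability at least $1/4$. The two ranges then share a unit vector, because $m+m'>r$, and so

$$\sum_{j,l=1}^n(X_j\cdot X'_l)^2=\operatorname{tr}(SS')\ge\operatorname{tr}(\Pi\Pi')\ge1.$$

Some term is then at least $1/n^2$. A union bound over the $n^2$ identically distributed terms completes the proof. □

*Proof of Theorem 6.* Let $m=\lfloor(r+1)/2\rfloor$ and $m'=r+1-m$. Both lie in $[2,r-1]$, and $2/(m-1)+2/(m'-1)=\beta_\star$. Take $P$ and $Q$ from Lemma 13 with orders $m$ and $m'$ and a common constant $p$. Let $a=N^{-\gamma_\star}$, and let

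$$h=cx^{2/(m-1)},\qquad h'=cx^{2/(m'-1)}$$

be the lower bounds given by Lemma 11 for the loadings and for the factors. Then $hh'=c^2a$.

Condition on $\mathcal F$, and work on the event of high probability where both applications of Lemma 11 hold. If $\|\hat\omega\|>a$ or $\|\hat\lambda\|>a$ has conditional probability at least $p/2$, then so does $\mathcal R\ge\sigma a$.

Otherwise, fix any $m$-dimensional subspace $E$. With conditional probability at least $p/2$, the point $u_N$ is exposed by a unit vector in $E$ and $\hat\omega\in\mathbb W(a)$. Lemma 11 then gives $\|\Pi_E\Delta_u(\hat\omega)\|\ge h$. The same holds for $\Delta_v(\hat\lambda)$, with $m'$ and $h'$.

By Assumption 2, the two imbalances are independent given $\mathcal F$. Apply Lemma 14 to $\Delta_u/h$ and $\Delta_v/h'$ with $q=p/2$. With conditional probability at least $1/(4n^2)$,

$$\mathcal R\ge|\Delta_u\cdot\Delta_v|\ge c^2a/n.$$

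In both cases $\mathcal R\ge c'a$ with conditional probability at least $c'$, for a constant $c'$ that does not depend on the weights. Averaging over $\mathcal F$ proves the theorem. □
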